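# The drift of a sequence of noisy points that is moved optimally onto a curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's calculation moves $n$ points onto a curve, keeping their order and making the sorted lengths of the moves lexicographically least. We ask where the points arrive when they are sampled from a second curve in $\mathcal{R}^d$, $d\ge2$, with independent errors that are uniform in a ball of fixed radius. We assume that the data stay in a tubular neighbourhood of the first curve, and that the exact points have equally spaced projections onto it. With probability tending to one, all the points arrive within $\mathcal{O}((\log n/n)^{1/(d+3)})$ of these projections. This order is attained at every interior place where the curves are twice continuously differentiable and their separation is positive and has a nonzero derivative. There the leading term of the error is not random. It is a drift, which we find explicitly, in the direction of decreasing separation. The fluctuations are smaller by a factor of $\log n$, and their limit is an extremal process. Further, along such a stretch of a plane curve, most of the points are gathered into only about $n^{1/5}(\log n)^{4/5}$ positions.

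## 1. Introduction

An outline that is visible in two pictures can be used to align them. In the method of Powell (1997), points are taken along the outline in one picture and are moved onto the outline in the other, which supplies a first correspondence between the two curves. In practice the points are measured with errors. One hopes that symmetric errors will cancel when there are many points, and we are going to study how well they do.

Let $\mathcal{S}=\{\underline{s}(t):0\le t\le T\}$ be a curve in $\mathcal{R}^d$, $d\ge2$, parameterized by arc length, and let $\underline{x}_i$, $i=1,2,\ldots,n$, be the data. All norms are Euclidean. For any parameters that satisfy

$$0\le t_1\le t_2\le\cdots\le t_n\le T, \tag{1.1}$$

we sort the distances $\|\underline{x}_i-\underline{s}(t_i)\|$ into decreasing order. Powell's solution $t_i^*$, $i=1,2,\ldots,n$, makes the sorted list lexicographically least, so in particular it minimizes the longest move. It exists by compactness, and our results apply to any measurable choice of it.

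Powell tests his algorithm on data that are perturbed by random vectors from a disc, the exact points being first on $\mathcal{S}$ and then on a different curve. He reports running times and numerical accuracy. Our question is how far the parameters $t_i^*$ are from the ones that the exact points would give. We let the data be

$$\underline{x}_i=\underline{x}(\tau_i)+\underline{\varepsilon}_i,\qquad \underline{x}(\tau)=\underline{s}(\tau)+\underline{u}(\tau),\qquad \tau_i=(i-1)\Delta,\qquad \Delta=T/(n-1). \tag{1.2}$$

Here $\underline{u}$ is Lipschitz continuous, $\underline{u}(\tau)$ is orthogonal to $\underline{s}'(\tau)$, and $D(\tau)=\|\underline{u}(\tau)\|$ is the separation of the curves. The errors $\underline{\varepsilon}_i$ are independent and uniform in the ball of radius $\delta>0$ about the origin. Powell's radii are multiples of the spacing of the data, but we keep $\delta$ fixed as $n\to\infty$.

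The following *tube condition* is assumed throughout. There is a number $r>\delta+\max D(\tau)$ such that $\underline{s}'$ has the Lipschitz constant $1/r$, and such that the inequality

$$\|\underline{x}-\underline{s}(t')\|<\max\,[\,\|\underline{x}-\underline{s}(t)\|,\ \|\underline{x}-\underline{s}(t'')\|\,],\qquad t<t'<t'',\quad \underline{x}\in\mathcal{R}^d, \tag{1.3}$$

holds whenever its right hand side is less than $r$. This is a convenient way of keeping the data within the reach of $\mathcal{S}$ (Federer, 1959). Every $r$ is allowed when $\mathcal{S}$ is straight. Some positive $r$ has the last two properties whenever $\mathcal{S}$ has bounded curvature and does not meet itself, because squared distance is strictly convex along short arcs near $\underline{x}$. The tube condition makes $\underline{s}(\tau_i)$ the closest point of $\mathcal{S}$ to $\underline{x}(\tau_i)$, so exact data would give $t_i^*=\tau_i$.

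We find that the errors cancel slowly, and that what remains has a definite sign. Let $d=2$, and consider an interior place where $\underline{s}$ and $\underline{u}$ are twice continuously differentiable and where $D$ and $D'$ are positive. If $\tau_k$ is the first sampling parameter at or after this place, then we have

$$t_k^*-\tau_k=-\,\frac{1+o(1)}{1-\underline{u}^T\underline{s}''}\left\{\frac{3\pi}{2}\,\frac{D'D^3\delta^4}{(D+\delta)^3}\,\Delta\log n\right\}^{1/5} \tag{1.4}$$

in probability. The reason is that the lexicographic rule gives priority to the more distant points, which are the later ones when $D$ increases. Occasionally a point with priority lies unusually far back along $\mathcal{S}$, and then the constraints (1.1) push many of its predecessors back too.

The closest earlier work is on isotonic regression. If $\mathcal{S}$ is straight and the sum of squares of the moves is minimized, then the error at an interior place has order $n^{-1/3}$ and a symmetric limit (Brunk, 1970), whatever $d$ and $\underline{u}$ may be. Robertson and Wright (1974, 1975) study the isotonic versions of more general measures of location, and prove consistency theorems. When the data lie on a straight $\mathcal{S}$, Powell's solution is the strict $L_\infty$ isotonic regression of Stout (2012). In linear regression with uniform errors, the minimax fit converges faster than the least squares fit (Knight, 2020; Yi and Neykov, 2021), but expression (1.4) shows that this ranking is reversed in our problem. Refinements of minimax matchings of curves are also considered, without random errors, by Buchin, Buchin, Meulemans and Speckmann (2012) and by Rote (2014). We have not found a previous analysis of the errors of the lexicographic solution when the data come from a second curve.

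Section 2 gives an optimality condition and a uniform error bound. In Section 3 the solution is enclosed between two running minima, and their distribution is found. The limit theorem and its consequences are the subject of Section 4.

## 2. Some properties of the solution

The letters $c$ and $C$ denote positive constants that are independent of $n$ and that may change from line to line. We suppose that $n$ is large, and "with high probability" means that the probability tends to one.

For a nonempty set $G$ of indices, we define

$$\rho_j(t)=\|\underline{x}_j-\underline{s}(t)\|\qquad\text{and}\qquad \Phi_G(t)=\max\{\rho_j(t):j\in G\}. \tag{2.1}$$

The function $\Phi_G$ inherits property (1.3). Therefore, if its least value is below $r$, it has a unique minimizer, $M(G)$ say. Further, on the interval where $\Phi_G<r$, it decreases strictly before $M(G)$ and increases strictly after $M(G)$. Our first lemma adapts to curves the familiar inequalities for the blocks of an isotonic regression.

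**Lemma 1** Let $G=\{p,p+1,\ldots,q\}$, and let $y\in[0,T]$ satisfy $\Phi_G(y)<r$. If $t_q^*\le y$, and either $q=n$ or $y<t_{q+1}^*$, then $M(G)\le y$. Similarly, if $t_p^*\ge y$, and either $p=1$ or $t_{p-1}^*<y$, then $M(G)\ge y$.

**Proof** Suppose that $M(G)>y$ in the first case, and let $j\in G$ satisfy $\rho_j(y)=\Phi_G(y)$. Then $\rho_j(M(G))<\rho_j(y)$, so condition (1.3) implies $\rho_j(t)\ge\rho_j(y)$ for all $t\le y$. In particular, $\rho_j(t_j^*)\ge\Phi_G(y)$.

We give $t_p,\ldots,t_q$ a common value $y'$ that is slightly greater than $y$. The constraints (1.1) are preserved, and $\Phi_G(y')<\Phi_G(y)$. Thus the longest move in $G$ becomes strictly shorter, while the moves outside $G$ are unchanged, which contradicts lexicographic optimality. The second case follows by reversing the directions of the curve and the data. □

We say that $\underline{x}_j$ is *behind* $y$ if $(\underline{x}_j-\underline{s}(y))^T\underline{s}'(y)<0$. For any nonrandom $y\in(0,T)$, these scalar products are nonzero and the distances $\rho_j(y)$ are distinct, with probability one. Then $\Phi_G$ agrees near $y$ with a single $\rho_j$ whose derivative is nonzero. Hence, if $\Phi_G(y)<r$, we have $M(G)\ne y$ and

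$$M(G)<y\iff\text{the point of $G$ that is farthest from $\underline{s}(y)$ is behind $y$}. \tag{2.2}$$

We also employ the notation

$$R(\tau,y)=\|\underline{x}(\tau)-\underline{s}(y)\|\qquad\text{and}\qquad v_j=R(\tau_j,y)+\delta-\rho_j(y). \tag{2.3}$$

We call $v_j$ the *depth* of $\underline{x}_j$. It is the amount by which $\rho_j(y)$ falls short of its greatest possible value. The depth is less than $v$ if the component of $\underline{\varepsilon}_j$ along $\underline{x}(\tau_j)-\underline{s}(y)$ exceeds $\delta-v$. Thus the volume of a cap of a ball gives

$$\Pr(v_j<v)\ge c\,v^{(d+1)/2},\qquad 0\le v\le\delta. \tag{2.4}$$

**Theorem 2** Let the data (1.2) satisfy the tube condition. Then there is a constant $C$ such that the bound

$$\max\{|t_i^*-\tau_i|:i=1,2,\ldots,n\}\le C\,(\log n/n)^{\alpha} \tag{2.5}$$

holds with high probability, where $\alpha=1/(d+3)$. One may take $\alpha=1/(d+2)$ if $D$ is a positive constant, and $\alpha=1/2$ if $D$ is identically zero.

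**Proof** Let $\ell$ be the right hand side of (2.5). By symmetry, it is sufficient to exclude $t_k^*<\tau_k-\ell$. If this occurs, we let $k$ be as large as possible, and we set

$$y=\tau_k-\ell\qquad\text{and}\qquad G=\{j:\tau_k-w\le\tau_j\le\tau_k\}, \tag{2.6}$$

where $w\le\ell/2$ will be chosen. Then $y$ is in $(0,T)$ and Lemma 1 gives $M(G)\le y$, so the point of $G$ that is farthest from $\underline{s}(y)$ is behind $y$. Therefore it is sufficient to show that, for each fixed $k$ with $\tau_k>\ell$, this last event has probability at most $n^{-2}$.

For $j\in G$, we write $\underline{x}(\tau_j)-\underline{s}(y)=\xi\,\underline{s}'(y)+\underline{z}$, where $\underline{z}$ is orthogonal to $\underline{s}'(y)$. The orthogonality of $\underline{u}$ and $\underline{s}'$ and the Lipschitz condition on $\underline{s}'$ provide
$\xi\ge(1-D(\tau_j)/r)(\tau_j-y)-\mathcal{O}(\ell^2)\ge c\,\ell$.
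If $\underline{x}_j$ is behind $y$, then $\underline{\varepsilon}_j^T\underline{s}'(y)<-\xi$, which implies

$$\rho_j(y)^2\le R^2-2\xi^2+2\delta\|\underline{z}\|+\delta^2\le(R+\delta)^2-2\xi^2, \tag{2.7}$$

where $R=R(\tau_j,y)$. Hence every point of $G$ that is behind $y$ has depth at least $c_1\ell^2$, for some positive constant $c_1$.

We choose $w$ so that $R(\tau_j,y)$ varies by at most $c_1\ell^2/2$ on $G$. Then any point of $G$ whose depth is less than $c_1\ell^2/2$ is farther from $\underline{s}(y)$ than all the points of $G$ that are behind $y$. By inequality (2.4), the probability that there is no such point is at most $\exp(-c\,\ell^{d+1}w/\Delta)$. Because $R$ is Lipschitz continuous, $w$ can be a small multiple of $\ell^2$. The constants so far do not depend on the $C$ of (2.5), so a large value of that $C$ gives the first assertion.

If $D$ is a positive constant, then, almost everywhere, we have
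$\partial R^2/\partial\tau=2(\underline{s}(\tau)-\underline{s}(y))^T\underline{x}'(\tau)=\mathcal{O}(\ell)$.
Thus $w$ can be a small multiple of $\ell$, which gives the second assertion.

If $D$ is zero, we set $w=\ell/2$. Now $\ell/3\le R\le\ell$ and $\|\underline{z}\|=\mathcal{O}(\ell^2)$, so the first part of (2.7) gives $\rho_j(y)\le\delta+\mathcal{O}(\ell^2)$ for the points that are behind $y$. On the other hand, $\rho_j(y)>\delta+\ell/12$ holds if $\|\underline{\varepsilon}_j\|>\delta-\ell/12$ and if $\underline{\varepsilon}_j$ makes an angle of at most $\pi/3$ with $\underline{x}(\tau_j)-\underline{s}(y)$. This has probability at least $c\,\ell$ for each $j$. Hence the required probability is at most $\exp(-c\,\ell^2/\Delta)$, which completes the proof. □

## 3. Some details of the local behaviour

We now fix $\hat\tau\in(0,T)$, and we assume that $\underline{s}$ and $\underline{u}$ are twice continuously differentiable near $\hat\tau$, with $D(\hat\tau)>0$ and $D'(\hat\tau)>0$. From now on $D$ without an argument means $D(\hat\tau)$, and we set

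$$m=D'(\hat\tau),\qquad \theta=1-\underline{u}(\hat\tau)^T\underline{s}''(\hat\tau),\qquad \underline{\nu}=\underline{u}(\hat\tau)/D,\qquad \gamma=(d+3)/2. \tag{3.1}$$

The tube condition implies $\theta>0$. Letting $\omega_k$ be the volume of the unit ball in $\mathcal{R}^k$, with $\omega_0=1$, we require the constants

$$b=\frac{\theta^2(1+\delta/D)}{2\delta}\qquad\text{and}\qquad A=\frac{\omega_{d-1}\,(1+\delta/D)^{d+1}\,\theta^{d+3}}{(d+1)(d+3)\,\omega_d\,m\,\delta^{d+2}}, \tag{3.2}$$

and the functions

$$\Lambda(a)=\frac{A\,a^{d+3}}{\Delta}\qquad\text{and}\qquad \mu(a)=\frac{m\,\Gamma(\gamma)}{4\sqrt\pi\,b\,a}\,\{\gamma\Lambda(a)\}^{-(d+2)/2}\,e^{-\Lambda(a)},\qquad a>0. \tag{3.3}$$

Because $\mu$ decreases strictly from infinity to zero, we can define $a_n$ and $\sigma_n$ by

$$\mu(a_n)=1\qquad\text{and}\qquad \sigma_n=a_n/\{(d+3)\Lambda(a_n)\}. \tag{3.4}$$

They will be the size of the drift and the scale of the fluctuations. By taking logarithms we find $\Lambda(a_n)\sim(\log n)/(d+3)$, which gives

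$$a_n\sim\frac1\theta\left\{\frac{(d+1)\,\omega_d\,m\,\delta^{d+2}}{\omega_{d-1}\,(1+\delta/D)^{d+1}}\,\Delta\log n\right\}^{1/(d+3)}\qquad\text{and}\qquad\sigma_n\sim\frac{a_n}{\log n}. \tag{3.5}$$

The definitions also provide the limit

$$\mu(a_n+\lambda\sigma_n)\to e^{-\lambda}, \tag{3.6}$$

uniformly for bounded $\lambda$.

We let $\ell=C_1(\log n/n)^{1/(d+3)}$, where $C_1$ is so large that Theorem 2 applies and $\ell\ge2a_n$. When $\tau$ and $t$ are within $4\ell$ of $\hat\tau$, the smoothness of the curves implies

$$\underline{x}(\tau)-\underline{s}(t)=D\underline{\nu}+\mathcal{O}(\ell),\qquad \frac{\partial R(\tau,t)}{\partial\tau}=m+\mathcal{O}(\ell),\qquad \underline{x}'(\tau)^T\underline{s}'(t)=\theta+\mathcal{O}(\ell). \tag{3.7}$$

Finally, we let $w=C_2\ell^2$, where $C_2$ is a sufficiently large constant, and we define

$$G_i=\{j:\tau_i-w\le\tau_j\le\tau_i\}\qquad\text{and}\qquad M_i=M(G_i). \tag{3.8}$$

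We note that $w/\sigma_n\to0$. Thus each $M_i$ depends on only a short stretch of the data, but the next lemma shows that these numbers nearly determine the solution.

**Lemma 3** The following statements hold with high probability. Firstly, we have

$$\rho_j(t)<\Phi_{G_i}(t) \tag{3.9}$$

whenever $|t-\hat\tau|\le4\ell$, $\ \tau_i\le\hat\tau+3\ell$ and $\hat\tau-4\ell\le\tau_j<\tau_i-w$. Secondly, every $k$ with $|\tau_k-\hat\tau|\le\ell$ satisfies

$$\min\{M_i:\tau_k\le\tau_i\le\hat\tau+3\ell\}\ \le\ t_k^*\ \le\ \min\{M_i:\tau_k+w\le\tau_i\le\hat\tau+3\ell\}. \tag{3.10}$$

**Proof** The event $\underline{\varepsilon}_h^T\underline{\nu}>\delta-\ell^2$ has probability at least $c\,\ell^{d+1}$. Hence, if $C_2$ is large, then with high probability every relevant interval $[\tau_i-w/2,\tau_i]$ contains a parameter $\tau_h$ for which it occurs. The part of this $\underline{\varepsilon}_h$ that is orthogonal to $\underline{\nu}$ is $\mathcal{O}(\ell)$, and so is the angle between $\underline{\nu}$ and $\underline{x}(\tau_h)-\underline{s}(t)$. Thus, using $\partial R/\partial\tau\ge m/2$, we find

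$$\rho_h(t)\ge R(\tau_h,t)+\delta-C_3\ell^2\ge R(\tau_i-w,t)+\delta+mw/4-C_3\ell^2, \tag{3.11}$$

where $C_3$ is independent of $C_2$. Since $\rho_j(t)\le R(\tau_i-w,t)+\delta$, inequality (3.9) follows if $C_2>4C_3/m$.

Next we assume $|t_i^*-\tau_i|\le\ell$ for all $i$, as Theorem 2 allows. Let $y=t_k^*$, and let $p$ and $q$ be the first and last indices whose optimal parameters equal $y$. Then $|y-\hat\tau|\le2\ell$, and both $\tau_p$ and $\tau_q$ are within $3\ell$ of $\hat\tau$. Lemma 1 gives $M_q\le y$, which establishes the first part of (3.10).

For the second part, let $\tau_k+w\le\tau_i\le\hat\tau+3\ell$ and let $G=\{p,\ldots,i\}$, so that $G$ includes $G_i$. Lemma 1 gives $M(G)\ge y$. Therefore $\Phi_G$ decreases strictly on an interval that ends at $y$. By inequality (3.9), the functions $\Phi_G$ and $\Phi_{G_i}$ agree near $y$. Hence $M_i\ge y$. □

It remains to study the small values of $M_i$. For a given $y$, we call $j$ an *anchor* if $\underline{x}_j$ is behind $y$ and is the point of $G_j$ that is farthest from $\underline{s}(y)$. Let $\pi_j$ be the probability that $j$ is an anchor, and let $\pi_{jh}$ be the probability that $j$ and $h$ are both anchors.

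**Lemma 4** Let $|y-\hat\tau|\le\ell$, let $y+a_n/2\le\tau_j\le\hat\tau+3\ell$, and let $a=\tau_j-y$. Then the estimates

$$\pi_j=\{1+o(1)\}\,\Delta\,|\mu'(a)|+\mathcal{O}(n^{-2}) \tag{3.12}$$

and

$$\sum_{h:\ 0<\tau_h-\tau_j\le w}\pi_{jh}=o(\Delta\,|\mu'(a)|)+\mathcal{O}(n^{-2}) \tag{3.13}$$

hold uniformly in $y$ and $j$.

**Proof** We note that $a$ has the exact order $\ell$, so $\Lambda(a)$ has the exact order $\log n$.

We begin with the distribution of the depth. Let $R=R(\tau_j,y)$ and $v=\mathcal{O}(\ell^2)$. The possible positions of $\underline{x}_j$ that have depth $v$ form a cap of the sphere with centre $\underline{s}(y)$ and radius $R+\delta-v$. By the cosine rule, the angular radius $\phi$ of the cap satisfies

$$1-\cos\phi=\frac{v\,(2\delta-v)}{2R\,(R+\delta-v)}. \tag{3.14}$$

On dividing the area of the cap by $\omega_d\delta^d$, we find that the depth has the density

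$$\{1+\mathcal{O}(\ell)\}\,g\,v^{(d-1)/2},\qquad\text{where}\quad g=\frac{\omega_{d-1}\{2\delta(1+\delta/D)\}^{(d-1)/2}}{\omega_d\,\delta^d}. \tag{3.15}$$

This formula applies to the other points of $G_j$ too.

The axis of the cap makes an angle $\phi_0=\{1+\mathcal{O}(\ell)\}\,\theta a/D$ with the hyperplane that is normal to $\mathcal{S}$ at $\underline{s}(y)$, as can be seen by integrating the last part of (3.7) from $y$ to $\tau_j$. Therefore some of the cap is behind $y$ if and only if $\phi>\phi_0$. By equation (3.14), this is the condition $v>v_0$, where

$$v_0=\{1+\mathcal{O}(\ell)\}\,b\,a^2. \tag{3.16}$$

Central projection maps the cap onto a $(d-1)$-dimensional ball of radius $\tan\phi$, which the hyperplane cuts at distance $\tan\phi_0$ from its centre. Ratios of areas change by a factor $1+\mathcal{O}(\ell^2)$. Hence, apart from such a factor, the fraction of the cap that is behind $y$ is

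$$\frac{\omega_{d-2}}{\omega_{d-1}}\int_{\tan\phi_0/\tan\phi}^1(1-x^2)^{(d-2)/2}\,dx. \tag{3.17}$$

Equation (3.14) gives $1-\tan^2\phi_0/\tan^2\phi=\{1+\mathcal{O}(\ell^2)\}(1-v_0/v)$. Thus the fraction is at most $C(1-v_0/v)^{d/2}$, and, as $v/v_0\to1$ and $n\to\infty$, it is asymptotic to

$$\kappa\,(1-v_0/v)^{d/2},\qquad\text{where}\quad\kappa=\omega_{d-2}/(d\,\omega_{d-1}). \tag{3.18}$$

Next we find the probability that $\underline{x}_j$ is the farthest point of $G_j$, given that its depth is $v$. We suppose first that $v\le\bar v=mw/2$. An earlier point $\underline{x}_i$ is farther if and only if
$v_i<v-\{R(\tau_j,y)-R(\tau_i,y)\}$.
The term in braces is $\{m+\mathcal{O}(\ell)\}(\tau_j-\tau_i)$, and it exceeds $v$ before the end of $G_j$ is reached. These events are independent, and each has probability $\mathcal{O}(\ell^{d+1})$. By formula (3.15) and comparison with an integral, the sum of their probabilities is $\{1+\mathcal{O}(\ell)\}H(v)+\mathcal{O}(\ell^{d+1})$, where

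$$H(v)=\frac{4\,g\,v^{\gamma}}{(d+1)(d+3)\,m\,\Delta}. \tag{3.19}$$

Since $H(v)=\mathcal{O}(\log n)$, the required probability is $\exp\{-H(v)+o(1)\}$.

We let $C_2$ be so large that $\bar v\ge2v_0$ and $H(\bar v)\ge4\log n$. The probability of being farthest decreases with the depth. Hence the chance that $j$ is an anchor of depth greater than $\bar v$ is $\mathcal{O}(n^{-3})$, which is covered by the last terms of (3.12) and (3.13).

For the other anchors we write $v=v_0+\zeta$, and we call $\zeta$ the *excess*. The constants (3.2) have been chosen to give $H(ba^2)=\Lambda(a)$, so $H(v_0)=\Lambda(a)+o(1)$. Further, $1/H'(v_0)$ has the exact order

$$\eta=\Delta/\ell^{d+1}, \tag{3.20}$$

which is also the order of $\ell^2/\log n$. By the convexity of $H$, the density with respect to $\zeta$ of the event that $j$ is such an anchor is at most

$$C\,\ell^{-1}\zeta^{d/2}\exp\{-\Lambda(a)-c\,\zeta/\eta\}. \tag{3.21}$$

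We substitute $\zeta=x/H'(v_0)$ and apply dominated convergence. Thus the integral of this density is asymptotic to

$$g\,v_0^{(d-1)/2}\,\kappa\,v_0^{-d/2}\,\Gamma(d/2+1)\,H'(v_0)^{-(d+2)/2}\,e^{-\Lambda(a)}. \tag{3.22}$$

Now we have the identities

$$g\,v^{(d-1)/2}=\frac{(d+1)\,m\,\Delta\,H'(v)}{2v},\qquad vH'(v)=\gamma H(v),\qquad \frac{d+1}{2}\,\kappa\,\Gamma(d/2+1)=\frac{\Gamma(\gamma)}{2\sqrt\pi}. \tag{3.23}$$

They show that expression (3.22) is asymptotic to

$$\frac{m\,\Delta\,\Gamma(\gamma)}{2\sqrt\pi\,b\,a^2}\,\{\gamma\Lambda(a)\}^{-d/2}e^{-\Lambda(a)}=\Delta\,\frac{2\gamma\Lambda(a)}{a}\,\mu(a)\sim\Delta\,|\mu'(a)|, \tag{3.24}$$

which proves (3.12). We see also that $\Delta|\mu'(a)|$ has the exact order $\ell^{-1}\eta^{(d+2)/2}e^{-\Lambda(a)}$.

In order to prove (3.13), we condition on $\underline{x}_1,\ldots,\underline{x}_j$, supposing that $j$ is an anchor of depth at most $\bar v$ and of excess $\zeta$. Let $\chi=\tau_h-\tau_j$ be in $(0,w]$. Two independent events are necessary if $h$ is to be an anchor.

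Firstly, $\underline{x}_h$ must be behind $y$ and farther from $\underline{s}(y)$ than $\underline{x}_j$. In the notation of (2.7), the supremum $R+\delta-v_0$ of the distances of the positions behind $y$ equals $\|\underline{z}\|+(\delta^2-\xi^2)^{1/2}$, which is a Lipschitz function of $\tau_j$. Hence the excess of $\underline{x}_h$ is at most $\zeta+C\chi=\mathcal{O}(\ell^2)$. By formula (3.15) and the bound on the fraction (3.17), this event has probability at most $C\ell^{-1}(\zeta+\chi)^{(d+2)/2}$.

Secondly, no point between $j$ and $h$ may be farther than the supremum that belongs to $h$. Each point whose parameter is within a small multiple of $\ell^2$ of $\tau_h$ violates this condition with probability at least $c\,\ell^{d+1}$, because of (2.4) and (3.16). There are at least $c\chi/\Delta-1$ of these points between $j$ and $h$, since $\chi=\mathcal{O}(\ell^2)$. Thus the second event has probability at most $Ce^{-c\chi/\eta}$.

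The sum over $h$ of the products of these two bounds is at most $C(\zeta+\eta)^{(d+2)/2}\eta/(\ell\Delta)$. We multiply by expression (3.21) and integrate over $\zeta$. The result is at most a constant times

$$\Delta\,|\mu'(a)|\ \frac{\eta^{(d+4)/2}}{\ell\,\Delta}=\Delta\,|\mu'(a)|\,(\eta/\ell^2)^{(d+2)/2}. \tag{3.25}$$

Since $\eta/\ell^2\to0$, the lemma is true. □

Thus anchors seldom occur close together, which suggests a Poisson approximation. We use Theorem 1 of Arratia, Goldstein and Gordon (1989) in the following form. Let finitely many events $E_j$ be given. For each $j$, let $B_j$ be a set of indices that contains $j$, such that $E_j$ is independent of the family $\{E_h:h\notin B_j\}$. Then the probability that none of the events occurs differs from $\exp\{-\sum_j\Pr(E_j)\}$ by at most

$$\sum_j\sum_{h\in B_j}\Pr(E_j)\Pr(E_h)+\sum_j\sum_{h\in B_j\setminus\{j\}}\Pr(E_j\cap E_h). \tag{3.26}$$

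For an interval $I$, we define

$$Y(I)=(\min\{M_i:\tau_i\in I\}-\hat\tau+a_n)/\sigma_n, \tag{3.27}$$

the minimum of an empty set being $+\infty$.

**Lemma 5** Let $\lambda$ be real and let $\lambda\le\lambda'\le\infty$. Let $I_n$ be a nonrandom interval with end-points $\hat\tau+\{\lambda+o(1)\}\sigma_n$ and $\hat\tau+\{\lambda'+o(1)\}\sigma_n$, except that the right end-point is $\hat\tau+3\ell$ if $\lambda'=\infty$. Then, for every real $z$, we have

$$\Pr\{Y(I_n)>z\}\to\exp\{-e^{z}(e^{-\lambda}-e^{-\lambda'})\}. \tag{3.28}$$

**Proof** We set $y=\hat\tau-a_n+z\sigma_n$, and we show first that the probability of no anchor in $I_n$ has this limit. Lemma 4 applies throughout $I_n$, and $|\mu'|$ changes by a factor $1+o(1)$ in a step of length $\Delta$. Hence (3.12) and (3.6) give

$$\sum_{\tau_j\in I_n}\pi_j\to e^{z-\lambda}-e^{z-\lambda'}. \tag{3.29}$$

Further, $|\mu'|$ is decreasing, so every term of the sum is $\mathcal{O}(\Delta/\sigma_n)$.

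The event that $j$ is an anchor depends only on the points of $G_j$. Therefore we may let $B_j$ contain the indices $h$ that satisfy $|\tau_h-\tau_j|\le w$. The first sum of (3.26) is then $\mathcal{O}(w/\sigma_n)$, and the second one tends to zero by (3.13). Thus the assertion about anchors is proved. It remains true if $I_n$ is extended to the left by $w=o(\sigma_n)$.

If $j$ is an anchor, then statement (2.2) gives $M_j<y$. Conversely, let $M_i\le y$ for some $\tau_i\in I_n$. Then the farthest point of $G_i$, $\underline{x}_j$ say, is behind $y$. When inequality (3.9) holds, $\underline{x}_j$ is also the farthest point of $G_j$, so $j$ is an anchor in the extended interval. It follows that $\Pr\{Y(I_n)>z\}$ lies, apart from an $o(1)$ term, between the probabilities of no anchor in the two intervals. Both of them have the limit (3.28). □

## 4. The drift and the gathering of the points

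We can now answer the question of Section 1. Let $k(\lambda)$ be the least index $k$ that satisfies $\tau_k\ge\hat\tau+\lambda\sigma_n$, and let

$$X_n(\lambda)=(t^*_{k(\lambda)}-\hat\tau+a_n)/\sigma_n. \tag{4.1}$$

**Theorem 6** Let the data (1.2) satisfy the tube condition. Let $\underline{s}$ and $\underline{u}$ be twice continuously differentiable near $\hat\tau\in(0,T)$, let $D(\hat\tau)$ and $D'(\hat\tau)$ be positive, and let $a_n$ and $\sigma_n$ be defined by (3.4). Then, for any $\lambda_1<\lambda_2<\cdots<\lambda_q$, the variables $X_n(\lambda_i)$ converge jointly in distribution to

$$\min\{\log W_j:i\le j\le q\},\qquad i=1,2,\ldots,q, \tag{4.2}$$

where the $W_j$ are independent exponential variables with rates $e^{-\lambda_j}-e^{-\lambda_{j+1}}$, and $\lambda_{q+1}=\infty$. In particular, we have

$$\Pr\{t^*_{k(0)}>\hat\tau-a_n+z\sigma_n\}\to\exp(-e^z),\qquad z\in\mathcal{R}. \tag{4.3}$$

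Further, exact coincidences of the parameters have the limiting probability

$$\Pr\{t^*_{k(\lambda)}=t^*_{k(\lambda')}\}\to e^{-|\lambda-\lambda'|}. \tag{4.4}$$

**Proof** We write $k_j=k(\lambda_j)$. Let $I_j=[\tau_{k_j}+w,\tau_{k_{j+1}})$ for $j<q$, and let $I_q=[\tau_{k_q}+w,\hat\tau+3\ell]$. The variables $Y(I_j)$ depend on disjoint sets of data points, so they are independent. By Lemma 5, they converge in distribution to the variables $\log W_j$.

The case $\lambda=\lambda'$ of that lemma shows that each $Y([\tau_{k_j},\tau_{k_j}+w))$ tends to $+\infty$ in probability. With high probability, therefore, these short intervals do not affect the minimum on the left of (3.10), and the two bounds of Lemma 3 are equal. Thus the equations

$$X_n(\lambda_i)=\min\{Y(I_j):i\le j\le q\},\qquad i=1,2,\ldots,q, \tag{4.5}$$

hold exactly with high probability, which gives (4.2) and (4.3).

When $q=2$, equations (4.5) show that $t^*_{k_1}=t^*_{k_2}$ is equivalent to $Y(I_2)\le Y(I_1)$. The limits of these variables are independent and continuous. Hence the probability of this event tends to $\Pr(W_2\le W_1)=e^{-\lambda_2}/e^{-\lambda_1}$, which is statement (4.4). □

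Expression (4.2) defines an extremal process in the sense of Dwass (1964), after changes of sign and of time. Since $\sigma_n/a_n\to0$, the limit (4.3) implies that $(t^*_{k(0)}-\tau_{k(0)})/a_n$ tends to $-1$ in probability, and formula (1.4) is the case $d=2$ of (3.5). Thus the first bound of Theorem 2 has the correct order, including its logarithm. If $D'(\hat\tau)$ is negative, one reverses the directions of the curves. In both cases the drift is in the direction of decreasing separation.

We call the set of all the data points that share one value of $t_i^*$ a *group*. The limit (4.4) determines the sizes of the groups.

**Corollary 7** Under the conditions of Theorem 6, the size of the group that contains $\underline{x}_{k(0)}$, multiplied by $\Delta/\sigma_n$, converges in distribution to the sum of two independent exponential variables of mean one.

Further, let these conditions hold at every point of a closed interval $J\subset(0,T)$ of positive length, and let $0<\beta<1$. Let $N_n$ be the least number of groups that include a fraction $\beta$ or more of the points with $\tau_i\in J$. Then the ratio

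$$N_n\,/\,\{n^{1/(d+3)}(\log n)^{(d+2)/(d+3)}\} \tag{4.6}$$

and its reciprocal are bounded in probability.

**Proof** For $\lambda,\lambda'\ge0$, the group of $k(0)$ includes both $k(-\lambda)$ and $k(\lambda')$ if and only if their optimal parameters are equal. The probability of this event tends to $e^{-\lambda}e^{-\lambda'}$. Hence the scaled extents of the group to the left and to the right have independent exponential limits, which proves the first statement.

Let $K_n$ be the denominator of (4.6). By (3.5), $K_n\sigma_n$ tends to a positive continuous function of $\hat\tau\in J$. For $0<\epsilon<1$, we say that a group is regular if its size is between $\epsilon n/K_n$ and $n/(\epsilon K_n)$. We apply the first statement at each $\hat\tau\in J$, integrate over $\hat\tau$, and use bounded convergence. Thus the expected fraction of the points of $J$ that are in irregular groups has a limit, and this limit tends to zero with $\epsilon$.

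By Markov's inequality, we can choose $\epsilon$ so that, for large $n$, this fraction is less than $\frac12\min[\beta,1-\beta]$ with probability as close to one as we wish. Then the regular groups, of which there are at most $K_n/\epsilon$, include more than a fraction $\beta$ of the points of $J$. Moreover, any collection of groups that includes a fraction $\beta$ must obtain at least $\beta/2$ from regular groups, so it has at least $c\,\epsilon K_n$ members. These two bounds give the required result. □

For an example, we add errors to a scaled form of the diagonal data that Powell (1997) uses to expose a weakness of his splittings. Let $\mathcal{S}$ be the segment from $(0,0)$ to $(1,0)$, and let $\underline{x}(\tau)=(\tau,\tau)$. Our conditions hold for every $\delta>0$ and every $\hat\tau\in(0,1)$, with $m=\theta=1$ and $D=\hat\tau$. The points near $\hat\tau$ are displaced towards the origin by

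$$\{1+o(1)\}\left\{\frac{3\pi\,\hat\tau^3\delta^4\log n}{2\,(\hat\tau+\delta)^3\,n}\right\}^{1/5} \tag{4.7}$$

in probability, and a typical point shares its position with about $(n/\log n)^{4/5}$ others. Least squares achieves errors of order $n^{-1/3}$ from the same data, so the slow convergence is due to the criterion.

These results have some limitations. They are asymptotic, and $\Lambda(a_n)$ grows only like $(\log n)/(d+3)$, so we do not expect the limiting formulae to be accurate for a few thousand points. Corollary 7 does not count the small groups that may lie between the large ones. The exponents $1/(d+2)$ and $1/2$ of Theorem 2 are established only as upper bounds on the error. Finally, the tube condition excludes curves that cross themselves, although Powell's algorithm accepts them.
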